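# Sampling SU(N) lattice gauge theory using flows of fixed depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many coupling layers a spectral flow needs to approximate an arbitrary SU(N) lattice gauge theory. In every spacetime dimension the answer is Θ(N), independent of the volume and the accuracy. One fixed sequence of O(N) plaquette layers can bring the effective sample size arbitrarily close to one for every smooth action that shares its symmetries, while fewer than (N+1)/2 layers cannot. For the Wilson action, we prove that the effective sample size at fixed depth is exponentially small if the contexts are local, or if the kernels are well conditioned and N is large.

## I. Introduction

Flow-based samplers propose gauge field configurations by applying an invertible map to Haar-distributed noise. For SU(N), Boyda et al. [1], building on Ref. [2], constructed gauge equivariant maps from *spectral* coupling layers. Such a layer moves the eigenvalues of selected plaquettes, conditioned on the traces of other plaquettes. The method has since been extended to four dimensions [3]; see Ref. [4] for a review. Reference [1] closes by asking how the complexity of the model must grow towards the continuum limit. Both there and in Ref. [5], this is treated as a question for experiment.

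Here, we answer it for one measure of complexity, the number of layers. A layer leaves the eigenvectors of its plaquettes fixed, and it carries color information over only one lattice spacing. One might therefore expect the depth to grow with the correlation length, and to diverge as the error tends to zero. We prove that neither is necessary. In dimension $D$, a fixed sequence of $C_DN$ layers approximates every smooth symmetric target, in effective sample size and in both Kullback–Leibler (KL) divergences. It also approximates every equivariant diffeomorphism together with its Jacobian. The linear growth in $N$ is optimal.

These are results on expressivity. The construction uses lattice-wide contexts and badly conditioned kernels, and it does not bound the size of the networks. We show that both features are unavoidable in a precise sense, already for the Wilson action.

Exact equivariant trivializing maps are known to exist as continuous flows [6], and equivariant networks can build any Wilson loop given enough layers [7]. On Euclidean space, coupling flows are universal when the depth may grow [8,9]. The closest earlier result is that of Koehler, Mehta and Risteski [10], who showed that three ill-conditioned affine couplings are universal in Wasserstein distance. We borrow their idea of storing data in low-order digits, as well as Bennett's method of computing, copying and uncomputing [11]. A Euclidean coupling, however, can read and write whole coordinates, while a spectral layer reads and writes only eigenvalues. Wasserstein convergence also gives no control of reweighting factors. We know of no earlier depth bound for gauge equivariant coupling flows that is uniform in volume and accuracy.

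The architecture is defined in Sec. II. The upper and lower bounds on depth are stated in Sec. III, and the Wilson action is treated in Sec. IV. The appendices contain the proofs.

## II. Spectral flows for lattice gauge theory

### A. Sampling using flows

Let $G=\mathrm{SU}(N)$ with $N\ge2$, and consider a periodic lattice of side $L$ in dimension $D\ge2$. Configurations form the space $\mathcal G=G^{\rm links}$, with normalized Haar measure $\mathcal DU$. The measure of a set $E$ is written $|E|$, and the target density is $p=e^{-S}/Z$. Constants implied by $O(1)$ and $O(N)$ depend only on $D$.

A flow $f$ with Jacobian $J_f$, understood as a Radon–Nikodym derivative, turns the Haar prior into the density $q(f(V))=1/J_f(V)$. Its effective sample size is $\mathrm{ESS}=(\int\mathcal DU\,p^2/q)^{-1}$. By the Cauchy–Schwarz inequality, every event $E$ satisfies
$$\mathrm{ESS}\le q(E)/p(E)^2. \tag{1}$$

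### B. Symmetries

Let $H$ be the compact group generated by gauge transformations and center transformations. The latter are the maps $U\to zU$, where $z$ is a $\mathbb Z_N$ link field with trivial plaquettes. Unless qualified, "invariant" means $H$-invariant.

For the upper bound we take $L$ to be a multiple of 16, and let $\mathcal B$ be the group of translations by multiples of 16. A *class* of links or plaquettes is an orbit of $\mathcal B$.

### C. Coupling layers

We use the coordinates of Ref. [1]. A matrix is *regular* if its eigenvalues are distinct. A *cell* of a maximal torus is the closure of a connected component of its regular set. Each cell is a simplex with the identity as a vertex.

A regular matrix can be written $P=Xt(\alpha)X^{-1}$, where $t(\alpha)$ lies in the canonical cell and $\alpha\in(0,1)^{N-1}$. The $N$ gaps between neighboring eigenphases are $2\pi$ times the numbers $\alpha_i\prod_{j<i}(1-\alpha_j)$ and $\prod_j(1-\alpha_j)$. In particular, $\alpha_1$ extends to a continuous class function on $G$.

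Given increasing $C^1$ diffeomorphisms $\chi_i$ of $[0,1]$, the *kernel* $h$ replaces each $\alpha_i$ by $\chi_i(\alpha_i)$ and keeps $X$. This preserves the faces of the cell, so $h$ extends to a homeomorphism of $G$. Its Jacobian is continuous on the regular set. If the slopes $\chi_i'$ are bounded above and below, every gap changes by a bounded factor. The Weyl integration formula then bounds the Jacobian above and below.

For a link $\ell$ of a plaquette $\square$, let $Y$ be the product along the other three links, and put $P=U_\ell Y^{-1}$. The *move* $(\ell,\square)$ is
$$U_\ell\to h(P)P^{-1}U_\ell. \tag{2}$$
A *mask* is the set of $\mathcal B$-translates of a pair $(\ell,\square)$. A *layer* performs all the moves of a mask. Its maps $\chi_i$ are supplied by a context function, which depends continuously (in the $C^1$ topology) on the spectra of the frozen plaquettes and is covariant under $\mathcal B$. Every layer commutes with $H$ and $\mathcal B$.

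These masks are sparser than those used in the experiments of Ref. [1], and any of the four links of a plaquette may absorb the update.

## III. Depth of spectral flows

### A. Upper bound

**Theorem 1.** *For each $D$ there is a constant $C_D$ such that, for each $N$, one sequence of at most $C_DN$ masks has the following properties. Let $L$ be any multiple of 16, let $\epsilon>0$, and let $\psi\ge0$ be continuous on $(0,\infty)$ with $\psi(1)=0$.*

*(a) For every smooth action invariant under $H$ and $\mathcal B$, some flow with these masks satisfies*
$$\int\mathcal DU\,q\,\psi(p/q)<\epsilon .$$

*(b) For every diffeomorphism $F$ of $\mathcal G$ that commutes with $H$ and $\mathcal B$, some flow $f$ with these masks satisfies*
$$\int\mathcal DV\,\Big[\operatorname{dist}\big(f(V),HF(V)\big)+\psi\big(J_f(V)/J_F(V)\big)\Big]<\epsilon .$$

*(c) If the contexts also receive the traces of frozen Polyakov loops, then (a) and (b) hold with $H$ replaced by the group of gauge transformations.*

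*The kernels may be taken to be rational-quadratic splines, and the contexts to be convolutional networks.*

The choice $\psi(w)=(w-1)^2$ gives $\mathrm{ESS}>1/(1+\epsilon)$. The choices $w-1-\log w$ and $w\log w-w+1$ give the two KL divergences. Part (a) covers the four-dimensional SU(3) Wilson action at every coupling. Part (c) covers dynamical quarks whenever their determinant is smooth and positive. Part (b) says that an equivariant flow of any depth or architecture can be compressed to $O(N)$ plaquette layers.

### B. Outline of the construction

A *word* is a composition of moves with constant kernels, and its *schedule* is its list of pairs $(\ell,\square)$. Words commute with $H$ and preserve null sets. The inverse of a word is a word with the reversed schedule. A *round* performs the moves of one mask, with constant kernels that may differ from link to link.

The geometric content of Theorem 1 is that $O(N)$ rounds suffice both to write and to read an entire configuration.

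**Proposition 1.** *There is a schedule of $O(N)$ rounds, independent of $L$, with the following property. For almost every $(V,U)\in\mathcal G^2$ and every $J>0$, some word with this schedule maps $V$ to $U$ and is a local $C^1$ diffeomorphism at $V$ with Jacobian $J$.*

**Proposition 2.** *There are $O(N)$ maps $\Phi_i$, and a class of plaquettes for each, with the following properties. Each $\Phi_i$ is a limit in measure of words with a fixed schedule of $O(1)$ rounds, independent of $L$. Outside a null set, the spectra of the chosen plaquettes in the configurations $\Phi_i(U)$ determine the $H$-orbit of $U$.*

Both rest on the fact that a $12\times2$ strip of plaquettes can carry out matrix arithmetic (Appendix A). They are proved in Appendices B and C.

The flow reads its input, looks up a word that sends it to the desired place, and applies that word. It then reads its output in order to erase its record of the choice. The record is kept in the low-order digits of plaquette eigenvalues. Appendix D carries this out while keeping the Jacobian under control on the exceptional sets, as the ESS requires.

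### C. Lower bound

The next result allows a much larger family of layers.

**Theorem 2.** *Fix any sequence of layers of the form (2). Allow any masks, closed loops of any shape in place of plaquettes, arbitrary conjugation equivariant kernels, and arbitrary contexts. Suppose that the total number $m$ of link updates satisfies*
$$m<(N+1)(D-1)L^D .$$
*Then for every $\epsilon>0$ there is a smooth action, invariant under $H$ and all translations, for which every such model has $\mathrm{ESS}<\epsilon$.*

A layer updates at most $DL^D$ links, so universality requires at least $(N+1)(1-1/D)$ layers. Together with Theorem 1, this shows that the optimal depth is $\Theta(N)$. For example, the 48-layer pattern of Ref. [1] updates each link six times in $D=2$. It cannot be universal for $N\ge12$, however large its networks are. The proof is in Appendix E.

## IV. Application to the Wilson action

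Consider
$$S(U)=-\frac{\beta}{N}\sum_\square\operatorname{Re}\operatorname{tr}P_\square,\qquad \beta=2N^2/\lambda .$$
By Theorem 1, the depth can stay fixed along any approach to the continuum or to infinite volume. The following result identifies resources that cannot stay fixed with it.

**Theorem 3.** *Fix $D$, a 't Hooft coupling $\lambda>0$, and integers $n,r,\Lambda\ge1$. There are positive constants $c,L_0,N_0$ such that the following holds for all even $L\ge L_0$. Consider any flow of $n$ plaquette layers, with arbitrary masks and conjugation equivariant kernels.*

*(a) If each context depends only on the spectra of plaquettes within distance $r$, then $\mathrm{ESS}\le e^{-cL^D}$ for every $N$.*

*(b) If each kernel is $\Lambda$-Lipschitz in the Frobenius norm for every fixed value of its context, then $\mathrm{ESS}\le e^{-cN^2L^D}$ for $N\ge N_0$. Here the contexts may be arbitrary measurable functions of the whole lattice.*

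Exponential degradation of a fixed model with volume is expected on general grounds [1,5]. Part (a) shows that no choice of weights avoids it. Part (b) shows that at large $N$ no context network, of any size or range, repairs a shallow flow with well-conditioned kernels. In both cases, inserting a center vortex into the prior forces large Wilson loops to vanish in the model. The proof is in Appendix F.

## V. Outlook

The depth needed for a universal spectral flow is set by the number of colors. The lattice spacing, the volume and the topological sectors of the target do not enter. Any lower bound on depth that diverges in the continuum limit must therefore restrict another resource, such as the range, size or conditioning of the layers.

Several questions remain open. Our constant $C_D$ is very large, and the construction is not a practical algorithm. We do not know whether depth $O(N)$ can be achieved with slopes that grow only polynomially in the volume. Finally, the hard targets in Theorem 2 are not Wilson actions, and the optimal dependence on $N$ for the Wilson action alone may be smaller.

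## Appendix A: Matrix arithmetic with plaquette moves

Call a map *attainable* on an open set $O\subset\mathcal G$ if it is a limit in measure on $O$ of words with one fixed schedule. If $O$ is not mentioned, it is all of $\mathcal G$.

**Lemma 1.** *Let $\Phi$ be attainable on $O$. Let $\Phi'$ be attainable, and continuous at $\Phi(U)$ for almost every $U\in O$. Then $\Phi'\circ\Phi$ is attainable on $O$, with the concatenated schedule.*

*Proof.* Take words $g_k\to\Phi$ and $g'_j\to\Phi'$. Since $g_k$ preserves null sets, $g'_j\circ g_k\to\Phi'\circ g_k$ in measure as $j\to\infty$. By continuity, $\Phi'\circ g_k\to\Phi'\circ\Phi$ in measure on $O$. ∎

For regular $P=Xt(\alpha)X^{-1}$ and $t$ in the closed canonical cell, put $[P]_t=XtX^{-1}$. As $t$ varies, this sweeps out the cell containing $P$ in the maximal torus $T_P$ through $P$.

Letting each $\chi_i$ tend to a constant shows that the *replacement* $P\to[P]_t$ is attainable with one move. It is continuous where $P$ is regular. For $t=1$ it is the *flattening* $U_\ell\leftarrow Y$, which is continuous everywhere.

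**Lemma 2.** *Let $\Sigma$ be a disc made of $s$ plaquettes, let $\ell$ be a boundary link, and let $\gamma$ be the rest of the boundary, with the same start and end as $\ell$. The assignment $U_\ell\leftarrow U_\gamma$ is attainable with $2s-1$ moves in $\Sigma$, by words that change only $U_\ell$.*

*Proof.* Let $\square$ be the plaquette of $\Sigma$ containing $\ell$. Choose a spanning tree of the dual graph of $\Sigma$, rooted at $\square$. Working from the leaves, flatten each plaquette except $\square$ through the link it shares with its parent. No flattening spoils an earlier one or changes the boundary.

Removing the interiors of $\square$ and $\ell$ from $\Sigma$ leaves a simply connected complex, on which the field is now flat. Hence the staple $Y$ of $\ell$ equals $U_\gamma$.

By Lemma 1, the composition of these flattenings is a limit of words $g_k$, which neither use nor change $U_\ell$. Let $g'_j$ converge to the flattening of $(\ell,\square)$. Then $g_k^{-1}g'_jg_k$ changes only $U_\ell$. It converges to the assignment as $j\to\infty$ and then $k\to\infty$. ∎

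A *workspace* is a planar $12\times2$ rectangle of plaquettes. Denote its lower plaquettes by $\square_1,\dots,\square_{12}$ and their bottom links by $r_1,\dots,r_{12}$. We *prepare* it by flattening the upper plaquettes through their top links.

For the analysis, use the gauge in which the middle line and all vertical links equal 1. The transformation to this gauge does not depend on the links $r_i$. After preparation, every link of the workspace other than the $r_i$ equals 1. We call the values $R_i$ of the links $r_i$ *registers*.

The upper row together with the plaquettes $\square_i$, $i\in I$, is a disc. Its boundary holonomy is the ordered product $\prod_{i\in I}R_i$. By Lemma 2, we can overwrite any one factor so that this product becomes 1. In particular, $R_a\leftarrow R_b^{-1}$ is attainable for $a\neq b$.

For $a,b,c\le9$, the following *instructions* are therefore attainable on a prepared workspace with $O(1)$ moves:
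$$R_a\leftarrow R_b^{\pm1},\qquad R_a\leftarrow R_b^{\pm1}R_c^{\pm1},\qquad R_a\leftarrow[R_a]_t .$$
To copy, invert twice through $R_{12}$. To multiply, load the factors into $R_{10}$ and $R_{11}$, set $R_{12}\leftarrow(R_{10}R_{11})^{-1}$, and then set $R_a\leftarrow R_{12}^{-1}$. The last instruction is a replacement on $(r_a,\square_a)$.

By Lemma 1, preparation followed by a list of instructions is attainable on $O$ if, for almost every input in $O$, replacements act only on regular matrices. The schedule does not depend on the constants $t$. If the list does not mention $R_a$, where $a\le9$, then the approximating words neither use nor change $r_a$.

The $\mathcal B$-translates of a workspace are disjoint, so they can be operated simultaneously in rounds.

## Appendix B: Proof that O(N) rounds connect almost all pairs of configurations

For a unit vector $u$, define
$$K_u(\theta)=\exp\big[i\theta(uu^\dagger-1/N)\big]\in G .$$
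Call $(A,B)$ *generic* if both matrices are regular and the first eigenvector $v$ of $B$, in the canonical order, is not orthogonal to any eigenvector $e_i$ of $A$. We choose the phases of the $e_i$ so that all components $v_i$ are positive.

**Lemma 3.** *There is a fixed list of $O(N)$ instructions, not mentioning $R_3$, with the following property. If $(R_1,R_2)=(A,B)$ is generic, the constants can be chosen so that only regular matrices are replaced and $R_4$ ends arbitrarily close to any given $W\in G$.*

*Proof.* We first show that any $t\in T_C$ can be produced from a regular matrix $C$ in $O(1)$ instructions. Choose a cell of $T_C$ containing $t$, and a regular element $s$ of that cell close to 1. Then $Cs$ lies in the same cell as $C$. Thus $s=C^{-1}[C]_{t'}$ and $t=[s]_{t''}$ for suitable constants $t',t''$.

Next, let $u$ be a unit vector with positive components in the basis $e_i$, and put $d_i=-v_i\langle v,u\rangle/u_i$. Then $u$ is in the kernel of
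$$M=\operatorname{diag}(d)+vv^\dagger .$$
For a dense set of such $u$, the $d_i$ are distinct. In that case $v$ is a cyclic vector for $\operatorname{diag}(d)$, and hence for $M$, so $M$ has simple spectrum.

Let $\bar d$ be the mean of the $d_i$. Applying the first step to $A$ and to $B$, we form
$$C=e^{i\delta(\operatorname{diag}(d)-\bar d)}K_v(\delta)=1+i\delta\,(M-\operatorname{tr}M/N)+o(\delta).$$
For small $\delta$, this matrix is regular and has an eigenvector $u'$ close to $u$. The first step applied to $C$ gives $K_{u'}(\theta)$ for any $\theta$. Conjugation by an element of $T_A$ then changes the relative phases of the components of $u'$ arbitrarily. Thus every $K_u(\theta)$ can be approximated in $O(1)$ instructions, using $R_5$ and $R_6$ for intermediate values.

Finally, $W=\prod_{j=1}^NK_{u_j}(\theta_j)$, where the $u_j$ are orthonormal eigenvectors of $W$ and the eigenphases $\theta_j$ are chosen to sum to zero. Accumulate this product in $R_4$. ∎

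*Proof of Proposition 1.* Let $\ell$ be a link, and let $O\subset\mathcal G$ and $O_\ell\subset G$ be nonempty open sets. Place a workspace with $r_3=\ell$, and choose a point of $O$ at which $(R_1,R_2)$ is generic.

Choose the constants in Lemma 3 so that a subsequent assignment $R_3\leftarrow R_4^{-1}$ puts $U_\ell$ in $O_\ell$ at this point. On a neighborhood of the point, the preparation and the instructions define a continuous attainable map. Let the words $g_k$ approximate it, and let $g'_j$ approximate the assignment as in Lemma 2. The word $g_k^{-1}g'_jg_k$ changes only $U_\ell$. For suitable $k$ and $j$, it maps a nonempty open subset of $O$ into $\{U_\ell\in O_\ell\}$.

Words are open maps, so we can repeat this for every link. The links of one class are handled in the same $O(N)$ rounds, and there are $16^DD$ classes. We obtain a schedule of $O(N)$ rounds for which the union of the graphs of all words is dense in $\mathcal G^2$.

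Let $\mathcal R$ be the set of pairs $(V,U)$ joined by a chain of configurations following this schedule, in which each active plaquette is regular and stays in its open cell. Almost every trajectory of a given word is such a chain, so $\mathcal R$ is dense. It is semialgebraic by the Tarski–Seidenberg theorem. Its complement is thus a semialgebraic set with empty interior, which has lower dimension [12] and is null.

Every chain is realized by a word, because each $\chi_i$ can have any value in $(0,1)$ and any positive slope at one interior point. This word is a local diffeomorphism at $V$, and the slopes can be adjusted to give Jacobian $J$. ∎

## Appendix C: Proof that O(N) readings determine a configuration

**Lemma 4.** *Suppose that three registers hold $A,B,W$. Assume that $(A,B)$ is generic, $W$ is regular, and no eigenvector of $W$ is orthogonal to $v$. There are $O(N)$ fixed lists of $O(1)$ instructions whose output spectra determine the matrix of $W$ in the basis $e_i$.*

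*Proof.* Fix a small $\theta\ne0$. If $w$ is the $j$th eigenvector of $W$, then $K_w(\theta)=[W]_t^{-1}[W]_{t'}$ for constants $t,t'$ that depend only on $j$ and $\theta$. We obtain $K_v(\theta)$ from $B$ in the same way.

Read the spectra of $A$, $B$ and $W$, and let $\mu_i$ be the eigenvalues of $A$. The secular equation for a rank-one perturbation [13] is
$$\frac{\det\big(z-e^{i\theta/N}AK_u(\theta)\big)}{\det(z-A)}=1-(e^{i\theta}-1)\sum_i\frac{\mu_i|u_i|^2}{z-\mu_i}.$$
Taking residues, the spectrum of $AK_u(\theta)$ determines every $|u_i|$. Likewise, the spectrum of $BK_w(\theta)$ determines $a=|\langle v,w\rangle|>0$. Choose the phase of $w$ so that $\langle v,w\rangle=a$.

Now take $u=K_v(\theta')w$, so that $K_u(\theta)=K_v(\theta')K_w(\theta)K_v(\theta')^{-1}$. We learn
$$|u_i|^2=\big|w_i-av_i+e^{i\theta'}av_i\big|^2 .$$
This is a trigonometric polynomial of degree one in $\theta'$, so three fixed small values of $\theta'$ determine it. Its coefficient of $e^{-i\theta'}$ is $av_i(w_i-av_i)$, which gives $w_i$. Repeat for each of the $N$ eigenvectors. ∎

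*Proof of Proposition 2.* For a site $x$, place a workspace in the $(1,2)$ plane, with $x$ the common endpoint of $r_3$ and $r_4$. Let $\Gamma_x$ be the graph formed by the links of $\square_3$ and $\square_4$. With $(A,B)=(R_1,R_2)$, use Lemma 4 to read $R_3$, $R_4$ and $R_5$.

For $i=3,4$ and $e\in\{-\hat2,\hat3,\dots,\hat D\}$, let $\square_i^e$ be the plaquette spanned by $r_i$ and $e$. Read $R_i$ again after applying Lemma 2 to $r_i$ with the disc $\square_i^e$. For $e\ne-\hat2$, do the same with the disc $\square_i^e\cup(\square_i+e)$.

Each of these readings starts afresh from $U$, and all refer to the same basis $e_i$. In each case $A,B,W$ are independent Haar matrices, since each contains a link that is absent from the other two. The hypotheses of Lemma 4 therefore hold almost surely. We also read the spectra of all plaquettes of $U$. Sites related by $\mathcal B$ are treated simultaneously, so there are $O(N)$ readings in total.

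Let $y=x+e$, with $e\in\{\hat1,-\hat2,\hat3,\dots,\hat D\}$. The loops that we have read generate every loop at $x$ in the graph $\Gamma_x\cup\{xy\}\cup\Gamma_y$. Hence, if $U$ and $U'$ give the same readings, some gauge transformation $\Omega^{xy}$ takes $U$ to $U'$ on this graph.

Almost surely, only the center commutes with both plaquettes of $\Gamma_x$. The values at $x$ of the transformations attached to the links at $x$ therefore agree up to the center. Choose one of them as $\Omega(x)$. Then $U'=z\,(\Omega\cdot U)$ for a $\mathbb Z_N$ link field $z$. The plaquette traces of $U$ and $U'$ agree and are almost surely nonzero, so $z$ has trivial plaquettes. ∎

For Theorem 1(c), we also read the traces of the Polyakov loops through the site $2\cdot\hat1+8\cdot\hat2$ and its $\mathcal B$-translates. These are almost surely nonzero, so $z$ has trivial holonomy and is itself a gauge transformation. The readings then determine the gauge orbit, and Appendix D applies with $H$ equal to the gauge group.

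## Appendix D: Proof that O(N) layers suffice

### 1. Reduction to a single error functional

For part (a), we take $F$ from Moser's construction [14,6]. Solve $\Delta u=1-p$ on $\mathcal G$ with $u$ of mean zero. Let $F$ be the time-one map of the vector field $\nabla u/(1-t+tp)$. By the continuity equation, $F$ sends the Haar measure to $p$. Since $u$ is unique, $F$ commutes with $H$ and $\mathcal B$.

For (a), put $\Psi(V,U,J)=\psi(Jp(U))$. For (b), put $\Psi(V,U,J)=\operatorname{dist}(U,HF(V))+\psi(J/J_F(V))$. In both cases $\Psi$ is continuous and $\mathcal B$-invariant, and it vanishes when $U\in HF(V)$ and $J=J_F(V)$. We must make
$$\mathcal E(f)=\int\mathcal DV\,\Psi\big(V,f(V),J_f(V)\big)$$
small. For a map that also acts on auxiliary circle variables, we define $\mathcal E$ using the full Jacobian and average over their uniform distribution.

Say that $f_k\to f$ *boundedly* if the maps and their Jacobians converge in measure and $|\log J_{f_k}|$ is uniformly bounded. This implies $\mathcal E(f_k)\to\mathcal E(f)$. Bounded convergence is preserved by composition, by Lusin's theorem and the uniform bound on the pushed-forward densities. We may therefore approximate the factors of a composition in successive stages.

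### 2. Piecewise words

A *piecewise word* is a bijection of $\mathcal G$ that agrees with a word on each set of a finite invariant measurable partition. All its words have the same schedule, namely that of Proposition 1 followed by its reverse. This schedule accommodates the words of Proposition 1, their inverses, and the identity.

**Lemma 5.** *Let $A,B$ be disjoint invariant sets of positive measure, and let $\eta>0$. Some piecewise word is an involution that exchanges all but a fraction $2\eta$ of $A$ with all but a fraction $2\eta$ of $B$, and fixes everything else. On the exchanged part of $A$, its Jacobian is within a factor $e^{\eta}$ of $|B|/|A|$.*

*Proof.* We use the standard exhaustion argument of ergodic theory. Let $A'\subset A$ and $B'\subset B$ be invariant sets of positive measure. By Proposition 1, some word $g$ maps a density point of $A'$ to a density point of $B'$, as a local diffeomorphism with Jacobian $|B|/|A|$. The part of $A'\cap g^{-1}B'$ on which $J_g$ obeys the required bound is then invariant and has positive measure.

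Take a maximal family of such pieces, with disjoint domains and disjoint images. It is countable, and it exhausts $A$ or $B$ up to a null set. By the Jacobian bound, it covers at least a fraction $e^{-\eta}$ of the other set. Keep finitely many pieces, and use the inverse words on their images. ∎

**Lemma 6.** *There are piecewise words $T_1,T_2$ for which $\mathcal E(T_2T_1)$ is arbitrarily small.*

*Proof.* Choose $\Lambda\ge1$ with $\Lambda^{-1}\le J_F\le\Lambda$. Invariant sets can be split in any proportion using the level sets of the real part of a plaquette trace. Choose an invariant set $E$ of small measure $s$, and an invariant set $Z\supset E\cup F^{-1}E$ of measure $3\Lambda s$.

Put $A_0=Z\setminus E$ and $B_0=F(Z)\setminus E$. Partition the complement of $Z$ into invariant sets $A_1,\dots,A_m$ of positive measure and small diameter in $\mathcal G/H$, and put $B_i=F(A_i)$. Both families $(A_i)_{i\ge0}$ and $(B_i)_{i\ge0}$ partition the complement of $E$. Every ratio $|B_i|/|A_i|$ lies between $1/(2\Lambda^2)$ and $2\Lambda^2$.

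Partition $E$ into invariant sets $E_i$ with $|E_i|=s|A_i|/(1-s)$. Using Lemma 5, let $T_1$ exchange each $A_i$ with $E_i$, and let $T_2$ exchange each $E_i$ with $B_i$. Their Jacobians are bounded above and below in terms of $s$ and $\Lambda$. The inputs that miss an exchange therefore contribute nothing to $\mathcal E$ in the limit $\eta\to0$.

Every other point of $A_i$ is sent to $B_i$, with Jacobian within a factor $e^{2\eta}$ of $|B_i|/|A_i|$. On $E$, the Jacobian is within the same factor of some $|A_j|/|B_j|$. The contribution of $Z$ is thus at most $s$ times a constant depending only on $\Psi$ and $\Lambda$. The contribution of its complement tends to zero with $\eta$ and the diameters of the $A_i$. Choose first $s$, then the partition, and then $\eta$. ∎

### 3. Implementation with auxiliary memory

Let $\mathbb T=\mathbb R/\mathbb Z$. A *machine* acts on $(U,\xi,\zeta)\in\mathcal G\times\mathbb T^2$ by steps of three kinds:

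1. a round whose kernels depend on $\xi$;
2. a shift of $\xi$ or $\zeta$ by a function of the other variable and of the spectra of one class of plaquettes (or, for part (c), the Polyakov traces);
3. an increasing piecewise linear homeomorphism of $[0,1]$, applied to $\xi$ or $\zeta$.

All dependences are measurable and take finitely many values. In the next two lemmas, the sequence of step types, masks and classes depends only on $N$ and $D$.

**Lemma 7.** *Let $c:\mathcal G\to\mathbb T$ be invariant and measurable, with finitely many values. The shift $\xi\to\xi+c(U)$ is a bounded limit of machines with $O(N)$ steps.*

*Proof.* Fix $\delta>0$. By Lusin's theorem, choose a compact subset of each level set of $c$ on which the $m=O(N)$ readings of Proposition 2 are continuous. We may assume that these sets avoid the exceptional null set and have total measure above $1-\delta$. Their images under the readings are disjoint compact sets, so they are a positive distance apart.

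Replace each $\Phi_i$ by a nearby word $g_i$, and discretize its reading finely to a digit $s_i(U)\in\{0,\dots,Q-1\}$. Then $c=\tilde c(s_1,\dots,s_m)$ for some function $\tilde c$, outside a set of measure $2\delta$.

The machine first compresses $\zeta\in[0,1-\delta)$ into $[0,Q^{-m})$. For each $i$, it applies $g_i$, adds $s_iQ^{-i}$ to $\zeta$, and applies $g_i^{-1}$. It then evaluates $\tilde c$ on the first $m$ base-$Q$ digits of $\zeta$ and adds the result to $\xi$. Finally, it undoes all the steps before this addition.

The result is a shift of $\xi$ by a function of $(U,\zeta)$, so its Jacobian is exactly 1. The shift equals $c(U)$ outside a set of measure $3\delta$. ∎

**Lemma 8.** *If $T$ is a piecewise word, then $T\times\mathrm{id}$ is a bounded limit of maps composed of $O(N)$ machine steps and two shifts of the kind in Lemma 7.*

*Proof.* Write $T(V)=g_{j(V)}(V)$, with $j(V)\in\{0,\dots,K-1\}$. Let $\Theta$ be the composition of three operations:

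1. add $j(U)/K$ to $\xi$;
2. apply $g_{\lfloor K\xi\rfloor}$ to $U$;
3. subtract $j(T^{-1}U)/K$ from $\xi$.

On the set $\{\xi\in[0,1/K)\}$, the bijection $\Theta$ equals $T\times\mathrm{id}$. It therefore preserves both this set and its complement.

Let $\kappa$ act on $\xi$ by mapping $[0,1-\delta)$ linearly onto $[0,1/K)$, and $[1-\delta,1)$ linearly onto $[1/K,1)$. Then $\kappa^{-1}\Theta\kappa=T\times\mathrm{id}$ outside a set of measure $\delta$. Since $\Theta$ preserves the two regions, the slopes of $\kappa$ and $\kappa^{-1}$ cancel everywhere. The Jacobian is always one of the $J_{g_j}$, and these are bounded above and below independently of $\delta$. ∎

By Lemmas 6–8, a machine with $O(N)$ steps can have arbitrarily small error.

### 4. Translation equivariance and continuity

Introduce three memory fields $\xi_b,\zeta_b,\omega_b\in\mathbb T$, indexed by $b\in\mathcal B$. The field $\omega$ is never changed. Let $b_*$ be the almost surely unique index at which $\omega_b\in[0,1)$ is largest. Run the machine translated by $b_*$, with memory $(\xi_{b_*},\zeta_{b_*})$. Every step now commutes with $\mathcal B$. The error is unchanged, because $\Psi$ is $\mathcal B$-invariant.

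Each step transforms its variables separately, by maps selected from a finite list according to data that the step does not change. Represent maps of $\mathbb T$ by lifts $\kappa$ with $\kappa(x+1)=\kappa(x)+1$, and round their corners. Replace the selection by a convex combination with continuous weights that agrees with it outside a set of small measure. Do this at $b=0$ and extend by translation.

These changes preserve the bounds on slopes, so the new steps converge boundedly to the old ones. From now on, fix a continuous equivariant machine with $n=O(N)$ steps and small error.

### 5. Storing the memory in eigenvalues

The four *slots* are the classes of the $(1,2)$ plaquettes at $0$, $4\cdot\hat1$, $8\cdot\hat1$ and $12\cdot\hat1$. Any class of plaquettes shares links with at most one slot. The Polyakov loops used for part (c) share links with none.

For a large integer $k$, define the *phase* of a slot plaquette to be $k\alpha_1(P)$ modulo 1. At any time, the phases of three slots represent the three memory fields, and the fourth slot is free.

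Fix $\delta>0$. Let $\sigma:[0,1]\to[0,1]$ be smooth, zero at the endpoints, and equal to 1 on $[\delta,1-\delta]$. We use three kinds of layers.

*Rounds.* Suppose that the active plaquettes share no link with an occupied slot. The memory is then frozen and available to the context, so the step is already a layer.

*Memory steps.* To apply a lift $\kappa$ to a phase, move the slot plaquette with
$$\chi_1(a)=a+k^{-1}\sigma(a)\,[\kappa(ka)-ka],\qquad \chi_i=\mathrm{id}\quad(i>1).$$
Where $\sigma=1$, the phase transforms exactly by $\kappa$. As $k\to\infty$, we have uniformly
$$\chi_1(a)=a+o(1),\qquad \chi_1'(a)=1-\sigma(a)+\sigma(a)\kappa'(ka)+o(1).$$
Thus $\chi_1$ is a diffeomorphism for large $k$. This defines a layer provided that the class being read shares no link with an occupied slot.

*Transfers.* If the class used by the next step meets an occupied slot, we first move that memory field to the free slot. Let $x$ be the occupied phase and $y$ the corresponding free phase. Apply the three shifts
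$$(x,y)\to(x,x+y)\to(-y,x+y)\to(-y,x).$$
Each is implemented as a memory step with $\kappa'=1$. The phase being added or subtracted is lifted by a continuous function $\mathbb T\to[0,1]$ that is the identity on $[\delta,1-\delta]$.

This gives a flow $f_{k,\delta}$ with at most $4n$ layers, whose masks depend only on $N$ and $D$. For each $\delta$ and all sufficiently large $k$, the slopes obey bounds independent of $k$ and $\delta$. The same is then true of the Jacobians of all partial compositions.

Call a configuration *bad* if some oriented plaquette has a coordinate $\alpha_i$ outside $[\delta,1-\delta]$, or if some slot phase lies outside this interval. The measure of the bad set tends to zero as $k\to\infty$ and then $\delta\to0$. By the Jacobian bounds, so does the probability that the trajectory of the flow ever meets this set, and so does the contribution of such trajectories to $\mathcal E$.

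On every other trajectory, the three kinds of layers behave as follows, uniformly as $k\to\infty$.

- A round reproduces the machine step and its Jacobian exactly.
- A memory step transforms the phases exactly and moves the links by $o(1)$. Its Jacobian is that of the machine step times $1+o(1)$, because the Weyl density is continuous and positive away from the faces of the cell.
- A transfer carries the memory over exactly, moves the links by $o(1)$, and has Jacobian $1+o(1)$.

By uniform continuity and induction over the steps, the output and Jacobian of the flow are within $o(1)$ of those of the machine, started from $V$ and the phases of $V$.

Distinct slot plaquettes share no links, so their coordinates $\alpha_1$ have a joint density. By the Riemann–Lebesgue lemma, the joint law of $V$ and its phases converges weakly to the product of the Haar measure and the uniform measure. The integrand defining the error of the machine is bounded and almost everywhere continuous. Hence $\mathcal E(f_{k,\delta})$ approaches the error of the machine as $k\to\infty$ and then $\delta\to0$.

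### 6. Splines and networks

In each layer, the maps $\chi_i$ range over a $C^1$-compact family. Their rational-quadratic interpolants [15] on a fine uniform grid converge uniformly in $C^1$. The spline parameters are continuous functions of the spectra of the frozen plaquettes, or equivalently of the traces of their powers.

A neural network approximates these functions uniformly [16]. Its $\mathcal B$-translates form a convolutional network with lattice-wide filters. The resulting layers converge boundedly, which completes the proof of Theorem 1. ∎

## Appendix E: Proof that the depth must grow linearly in N

If $h$ is conjugation equivariant, then $h(P)$ commutes with every element of $G$ that commutes with $P$. This is a semialgebraic condition on the pair $(P,h(P))$. For fixed $P$, it confines $h(P)$ to a maximal torus, which has dimension $N-1$.

Let $\mathcal R$ be the set of pairs $(V,U)$ such that $U$ is obtained from $V$ by the prescribed updates, each subject only to this condition, followed by an element of $H$. This set contains $(V,U)$ for every model $f$ and every $U\in Hf(V)$. It is semialgebraic, and
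$$\dim\mathcal R\le\dim\mathcal G+m(N-1)+(N^2-1)L^D<2\dim\mathcal G .$$
The last inequality uses $\dim\mathcal G=(N^2-1)DL^D$ and the hypothesis on $m$.

The closure $\overline{\mathcal R}$ has the same dimension [12], so it is null. By Fubini's theorem, there is a configuration $U_0$ such that the fiber $\{V:(V,U)\in\overline{\mathcal R}\}$ is null for every translate $U$ of $U_0$.

Let $O_\delta$ be the union of the closed $\delta$-balls around these translates. The inputs related by $\overline{\mathcal R}$ to a point of $O_\delta$ form a compact set, which decreases to a null set as $\delta\to0$. Hence $q(HO_\delta)<\epsilon/4$ for every model, once $\delta$ is small enough.

Average a smooth bump function supported in $O_\delta$ over $H$ and the translations, add a small positive constant, and normalize. This gives a smooth positive invariant density with $p(HO_\delta)>1/2$. Equation (1) now gives $\mathrm{ESS}<\epsilon$, which proves Theorem 2. ∎

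## Appendix F: Proof of the bounds for the Wilson action

### 1. Wilson loops in the target

Let $u$ be the mean of $\operatorname{Re}\operatorname{tr}P/N$ for a plaquette. We first show that $u\ge u_0(\lambda,D)>0$, uniformly in $N$ and $L$.

Select the $L^D/4$ plaquettes in the $(1,2)$ planes for which $x_1$ and $x_2$ are even. They share no links, and every other plaquette contains a link that belongs to none of them. Conditioning on the selected links and using Jensen's inequality gives
$$Z\ge z_N^{L^D/4},\qquad z_N=\int_G dP\,e^{(2N/\lambda)\operatorname{Re}\operatorname{tr}P}.$$

The moments $\int(\operatorname{tr}P)^a(\operatorname{tr}P^\dagger)^b$ are nonnegative, and for $a=b$ they agree with those of $\mathrm U(N)$. Thus $z_N$ is at least the corresponding $\mathrm U(N)$ integral. That integral exceeds 1 and increases with $1/\lambda$, and its logarithm is asymptotic to $N^2/\lambda^2$ for $\lambda>2$ [17]. Hence $\log z_N\ge c(\lambda)N^2$ with $c(\lambda)>0$.

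The function $\log Z$ is convex in $\beta$ and vanishes at $\beta=0$. It follows that $\beta\binom D2L^Du\ge\log Z$, which proves the claim.

Let $W(a,b)$ be the mean normalized trace of an $a\times b$ loop. Reflection positivity through sites and links gives
$$W(a,b)^2\le W(a,b-1)\,W(a,b+1)$$
when the sides are at most $L/2$ [18]. Since $W(a,0)=1$, using this in both directions gives $W(R,R)\ge u_0^{R^2}$ for $L\ge2R$.

### 2. Local contexts

In case (a), every plaquette that enters the computation of an output link lies within sup-norm distance $\rho=n(r+2)$ of that link. Let $R=2\rho+3$ and $L\ge2R$. Let $\mathcal W$ be the normalized trace of the output around the square $[0,R]^2$ in a $(1,2)$ plane.

We insert a pair of center vortices, in the spirit of Ref. [19]. Let $z=e^{2\pi i/N}$ on all links in direction 2 that start at $x_2=\rho+1$ and have $\rho+2\le x_1\le R+\rho+1$. Let $z=1$ on all other links. Every plaquette within distance $\rho$ of the loop is trivial for $z$, but the holonomy of $z$ around the loop is $e^{2\pi i/N}$.

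By induction over the layers, the substitution $V\to zV$ leaves unchanged every plaquette used in computing $\mathcal W$. It therefore multiplies $\mathcal W$ by $e^{2\pi i/N}$. It also preserves the prior, so $\mathcal W$ has mean zero in the model.

Take $m=\lfloor L/2R\rfloor^D$ translates of the loop, spaced $2R$ apart. They depend on disjoint sets of input links. Put $\tau=u_0^{R^2}/3$, and let $E$ be the event that the average of $\operatorname{Re}\mathcal W$ over these loops exceeds $2\tau$.

Since $|\mathcal W|\le1$, the bound on $W(R,R)$ gives $p(E)\ge\tau$. Hoeffding's inequality gives $q(E)\le e^{-2\tau^2m}$. Equation (1) proves part (a).

### 3. Well-conditioned kernels

Suppose that a kernel sends the eigenvalues $\mu_i$ of $P$ to $\mu_i'$. Comparing a diagonal $P$ with its conjugate by a transposition gives $|\mu_i'-\mu_j'|\le\Lambda|\mu_i-\mu_j|$. Interpolating along shortest arcs between neighboring eigenvalues, we obtain $h(P)=\phi(P)$ for a $3\Lambda$-Lipschitz map $\phi$ of the unit circle to itself.

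The map $\phi$ may depend on the entire input. However, it belongs to a family that is compact in the sup norm and independent of $N$.

Now fix one such map for every move. This defines a transformation of $\mathrm U(N)$ configurations without contexts. Denote its output loop by $\mathcal W_{\vec\phi}(V)$. It depends on a bounded number of input links and maps, and it has mean zero by the vortex argument.

For unitary $P,P'$ with eigenvalues $\mu_i,\nu_j$ and eigenvectors $e_i,e'_j$,
$$\|\phi(P)-\phi(P')\|^2=\sum_{i,j}|\phi(\mu_i)-\phi(\nu_j)|^2\,|\langle e_i,e'_j\rangle|^2\le9\Lambda^2\|P-P'\|^2 .$$
Consequently, $\mathcal W_{\vec\phi}$ is $CN^{-1/2}$-Lipschitz in $V$ and $C$-Lipschitz in $\vec\phi$, with $C$ independent of $N$ and $L$.

On a product of copies of $\mathrm{SU}(N)$, a real $K$-Lipschitz function exceeds its mean by $t$ with probability at most $e^{-c_0Nt^2/K^2}$, where $c_0>0$ is universal [20]. Apply this to a finite net of the $\vec\phi$, whose size does not depend on $N$. We obtain
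$$\Big|\Big\{V:\ \sup_{\vec\phi}\operatorname{Re}\mathcal W_{\vec\phi}(V)>\tau\Big\}\Big|\le C'e^{-c'N^2}.$$

The supremum bounds the actual output loop, whatever the contexts do. It depends only on input links near the loop, so these events are independent for the $m$ loops. On $E$, at least $\tau m$ of them occur. For large $N$, this gives
$$q(E)\le2^m\big(C'e^{-c'N^2}\big)^{\tau m}.$$
Equation (1) proves part (b), and with it Theorem 3. ∎
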